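\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage[title]{appendix}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}

\begin{document}

\title{A Short Proof of the Limit Theory for\\ Predictive Quantile Regressions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent This paper gives a short proof of the limit theorem of Maynard, Shimotsu and Kuriyama for the quantile regression estimator with a local-to-unity predictor and strongly mixing errors. We expand the objective function along a nonrandom continuous path, which takes one mean and one variance. We then substitute the path of the predictor, which is permitted because that path is tight. No conditional density, martingale approximation or smoothing of the loss is involved. The same substitution gives the limit of the heteroskedasticity and autocorrelation consistent (HAC) $t$-statistic under fewer conditions than before.
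\end{abstract}

\section{Introduction}

In this paper, we simplify the limit theory for quantile regression on a nearly integrated predictor. Such predictors are known to make the usual critical values invalid in mean regression \citep{CES95,CY06}. \citet{MSK24}, henceforth MSK, show that the same is true for the estimator of \citet{KB78}. Their main theorem (their Proposition 1) expresses the limit of the estimator through an Ornstein-Uhlenbeck process, allowing the quantile scores to be serially correlated. Their Proposition 2 does the same for the HAC $t$-statistic. Their predictability test is built on these two limits.

The difficulty is to show that the nonsmooth objective function is asymptotically quadratic, although the regressor is nonstationary and depends on the errors. We know of three approaches. MSK follow \citet{Xiao09}. They split the remainder by sign, truncate it, and replace each term by its conditional expectation. They then expand the conditional density, remove its fluctuations with a limit theorem for sums weighted by the squared regressor, undo the conditioning and the truncation, and apply the argmin lemma of \citet{Knight89}. \citet{Lee16} uses stochastic equicontinuity in the manner of \citet{Bickel75}, with martingale difference scores. \citet{Phillips95} and \citet{DGPT23} treat the derivatives of the loss as generalized functions.

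The argument here separates the errors from the regressor instead. The remainder in the objective function is a functional of the regressor path. At a \emph{nonrandom} path, its limit follows from Chebyshev's inequality. The functional is also Lipschitz in the path, with a constant that merely counts the errors near zero. A tight random path is, with high probability, close to one of finitely many nonrandom paths. It can therefore be substituted, however it depends on the errors.

This observation has two uses. First, it proves the main theorem of MSK in about a page, starting from the same least squares limit \citep{Hansen92} that they start from. Second, it handles both matrices in the HAC standard error. This proves their Proposition 2 without their additional assumption on conditional densities and without a differentiable kernel.

The individual tools are old. The identity for the check function is from \citet{Knight98}, and the calculation for a nonrandom design is modeled on \citet{Pollard91}. Taking the smaller of two bounds at each lag is a familiar device for dependent data; see \citet{ZCW26} for a recent use. The substitution lemma is the usual finite net argument \citep{Newey91}, and \citet{Hansen92} already exploits tightness of the regressor path in sums that are linear in that path. The final convexity step is a variant of arguments in \citet{HP93} and \citet{vdG02}. What we add is their combination, applied to the objective function as a functional on $C[0,1]$.

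Section 2 sets out the model and states the main theorem. Section 3 treats the HAC $t$-statistic, and Section 4 concludes. Appendix A contains the two proofs and Appendix B the auxiliary results.

As for notation, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the supremum norm on $[0,1]$, and $\|\cdot\|_q$ the $L^q$ norm. We write $\Rightarrow$ for weak convergence and $I\{\cdot\}$ for an indicator. Integrals without limits run over $[0,1]$. The constant $C$ may change from line to line but never depends on the sample size $T$.

\section{Predictive Quantile Regression}

\subsection{Model and Assumptions}

Fix a quantile level $\tau\in(0,1)$, which we mostly suppress. Let $z_t:=(1,x_t)'$ and $\mathcal F_t:=\sigma\{x_s: s\le t\}$. The conditional $\tau$-quantile of $y_t$ and the predictor obey
\begin{equation}\label{model}
Q_{y_t}(\tau|\mathcal F_{t-1})=\gamma'z_{t-1},\qquad x_t=\phi x_{t-1}+v_t,\qquad \phi=1+c/T,\qquad 1\le t\le T,
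\end{equation}
where $\gamma=(\gamma_0,\gamma_1)'$, $c\in\mathbb R$, $Ev_t=0$ and $x_0=o_p(T^{1/2})$.\footnote{Equation (3) of MSK prints $1-\phi$ where $\phi$ is intended.} Put $\psi(u):=\tau-I\{u<0\}$ and $\rho(u):=u\psi(u)$. The estimator $\widehat\gamma$ is any measurable minimizer of $b\mapsto\sum_{t=1}^T\rho(y_t-b'z_{t-1})$. Write $u_t:=y_t-\gamma'z_{t-1}$, $\psi_t:=\psi(u_t)$ and $U_t:=(\psi_t,v_t)'$.

\begin{assumption}\label{a:density}
The function $F(s):=\Pr(u_t<s)$ has a derivative $f>0$ at $s=0$.
\end{assumption}

\begin{assumption}\label{a:mixing}
Each of $\{u_t\}$ and $\{U_t\}$ is strictly stationary, with strong mixing coefficients bounded by a nonincreasing sequence $\alpha_j$, where $\alpha_0=1$. For some $p>2$, $\|v_t\|_p<\infty$ and $\sum_j j\alpha_j^{1-2/p}<\infty$.
\end{assumption}

Let $\Omega:=\sum_{j=-\infty}^\infty E[U_{t+j}U_t']$ have diagonal entries $\omega_\psi^2,\omega_v^2$ and off-diagonal entry $\delta\omega_\psi\omega_v$. We take $\omega_v>0$, without which the limit in the theorem is undefined.

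These conditions cover the setting of MSK. Their Assumption 3 gives $\alpha_j=O(j^{-p\beta/(p-\beta)})$ with $p>\beta\ge3$, so that $\alpha_j^{1-2/p}=O(j^{-3})$. They specify, directly after that assumption, that it imposes mixing on the error $u_t$ itself. Remark \ref{r:example} in Appendix B shows that mixing of the scores alone would not suffice.

Their Assumption 2 bounds the conditional density of $u_t$ near zero and lets $f_{u_\tau}(0)>0$ be the mean of its value at zero. Since a density is defined only almost everywhere, that value has to be understood as the derivative of the conditional distribution function, and their proof uses it in this way. Bounded convergence then gives Assumption \ref{a:density} with $f=f_{u_\tau}(0)$.\footnote{If the model holds at every quantile with a common slope, as in their Assumption 1, the conditional and unconditional laws of $u_t$ coincide, and no bound is needed for this step.} We do not need the conditional density to be mixing, or any condition at other quantiles.

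Assumption \ref{a:density} and the boundedness of $F$ imply
\begin{equation}\label{small}
\Pr(|u_t|\le s)\le Cs\qquad\text{for all }s>0.
\end{equation}
In particular $u_t$ has no atom at zero, so \eqref{model} gives $E[\psi_t|\mathcal F_{t-1}]=0$. Hence
\begin{equation}\label{orth}
E\psi_t=0,\qquad E[v_s\psi_t]=0\quad(1\le s<t).
\end{equation}

We use two standard results. The first is the inequality of \citet{Davydov68}. If $Y$ and $Y'$ are measurable with respect to $\sigma$-fields with mixing coefficient at most $\alpha$, and $q,q'\in(1,\infty]$ satisfy $1/q+1/q'<1$, then
\begin{equation}\label{davydov}
|\cov(Y,Y')|\le C\alpha^{1-1/q-1/q'}\|Y\|_q\|Y'\|_{q'}.
\end{equation}

The second is the limit theory of least squares. Let $X_T\in C[0,1]$ interpolate the points $X_T(t/T)=T^{-1/2}x_t$ linearly. Put $\overline X_T:=(1,X_T)'$, $r_t:=(t-1)/T$, $D_T:=\mathrm{diag}(T^{1/2},T)$ and
\[
\xi_t:=\overline X_T(r_t)=T^{1/2}D_T^{-1}z_{t-1},\qquad
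S_T:=T^{-1/2}\sum_{t=1}^T\xi_t\psi_t,\qquad
M_T:=\int\overline X_T\overline X_T'.
\]
Let $(B_\psi,B_v)'$ be a Brownian motion with covariance $\Omega$, and let $J_c(r):=\int_0^re^{c(r-s)}dB_v(s)$ and $\overline J_c:=(1,J_c)'$. Under Assumption \ref{a:mixing} and \eqref{orth},
\begin{equation}\label{ls}
(X_T,S_T)\Rightarrow\Big(J_c,\int\overline J_c\,dB_\psi\Big)\qquad\text{in }C[0,1]\times\mathbb R^2.
\end{equation}
MSK take this from Theorem 4.4 of \citet{Hansen92}. It concerns only the sequence $U_t$ and does not involve the estimator. For completeness, Lemma \ref{l:ls} derives it from the functional central limit theorem.

\subsection{Asymptotic Distribution of the Quantile Regression Estimator}

The main theorem of MSK is the following, which we state together with a linear representation.

\begin{proposition}\label{p:main}
In model \eqref{model}, under Assumptions \ref{a:density} and \ref{a:mixing},
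\[
D_T(\widehat\gamma-\gamma)=(fM_T)^{-1}S_T+o_p(1)\ \Rightarrow\ \frac1f\left[\int\overline J_c\overline J_c'\right]^{-1}\int\overline J_c\,dB_\psi .
\]
\end{proposition}

With $J_c^\mu:=J_c-\int J_c$, the second coordinate reads
\begin{equation}\label{slope}
T(\widehat\gamma_1-\gamma_1)\Rightarrow\frac1f\,\frac{\int J_c^\mu\,dB_\psi}{\int(J_c^\mu)^2}.
\end{equation}
The proof shows why only the marginal density $f$ appears. The curvature of the objective function is computed at nonrandom paths, where there is nothing to condition on. The dependence between errors and predictor enters through \eqref{ls} alone.

\section{Inference}

Let $\widehat u_t:=y_t-\widehat\gamma'z_{t-1}$. Given kernels $\varphi$ and $k$, a bandwidth $h$ and a lag length $m$, put $k_\ell:=k(\ell/m)I\{|\ell|\le m\}$ and
\[
\widehat\Delta:=\frac1{Th}\sum_{t=1}^T\varphi(\widehat u_t/h)z_{t-1}z_{t-1}',\qquad
\widehat\Sigma:=\frac1T\sum_{s,t=1}^Tk_{s-t}\psi(\widehat u_s)\psi(\widehat u_t)z_{s-1}z_{t-1}'.
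\]
The squared HAC standard error $\mathrm{se}(\widehat\gamma_1)^2$ is the lower right entry of $T^{-1}\widehat\Delta^{-1}\widehat\Sigma\widehat\Delta^{-1}$.

\begin{assumption}\label{a:kernel}
(a) $\varphi$ is continuous, $\int_{\mathbb R}\varphi=1$ and $|\varphi(s)|\le C(1+|s|)^{-4}$. (b) $k$ is continuous and $k(0)=1$. (c) $m\to\infty$ and $T^{-1/2}m\to0$. (d) $h\to0$ and $T^{1/2}h\to\infty$.
\end{assumption}

This asks less than Assumption 4 of MSK, which also restricts the derivative of $\varphi$ and has logarithmic factors in (c) and (d). Their Assumption 5 is not needed.

\begin{proposition}\label{p:hac}
In model \eqref{model}, under Assumptions \ref{a:density}--\ref{a:kernel} and with $\omega_\psi>0$,
\[
\frac{\widehat\gamma_1-\gamma_1}{\mathrm{se}(\widehat\gamma_1)}\Rightarrow
\frac{\delta}{\omega_v}\,\frac{\int J_c^\mu\,dB_v}{[\int(J_c^\mu)^2]^{1/2}}+\sqrt{1-\delta^2}\,Z,
\]
where $Z$ is standard normal and independent of $B_v$.
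\end{proposition}

Propositions \ref{p:main} and \ref{p:hac} are the local-to-unity limits from which MSK construct their fully modified and switching tests. We do not revisit that construction.

\section{Conclusion}

The quadratic expansion behind predictive quantile regression needs only a calculation for nonrandom designs and tightness of the predictor path. The same two facts, with a fourth moment bound, give the limit of the HAC standard error. Tightness also marks the boundary of the method: it fails for the normalized path of a stationary or mildly integrated predictor, and those cases call for other arguments.

\begin{appendices}

\section{Proofs}

Both proofs use Lemma \ref{l:sub}. It says that if random functionals converge in probability at each fixed path, and are Lipschitz on bounded sets with $O_p(1)$ constants, then any tight random path may be substituted.

\subsection{Proof of Proposition \ref{p:main}}

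Integrating the derivative of $a\mapsto\rho(u-a)$ gives Knight's identity
\[
\rho(u-a)-\rho(u)=-a\psi(u)+R(u,a),\qquad R(u,a):=\int_0^a\big(I\{u<s\}-I\{u<0\}\big)\,ds,
\]
where $0\le R(u,a)\le|a|$. Hence $\widehat\theta:=D_T(\widehat\gamma-\gamma)$ minimizes the convex function
\[
Z_T(\theta):=\sum_{t=1}^T\big[\rho(u_t-T^{-1/2}\theta'\xi_t)-\rho(u_t)\big]=-\theta'S_T+L_T(\theta'\overline X_T),
\]
where $L_T(g):=\sum_{t=1}^TR(u_t,T^{-1/2}g(r_t))$ for $g\in C[0,1]$.

\medskip\noindent\emph{Step 1: a nonrandom path.} Fix $g$, and let $R_t$ be the $t$th term of $L_T(g)$. By Assumption \ref{a:density},
\[
ER(u_t,a)=\int_0^a[F(s)-F(0)]\,ds=\tfrac12fa^2+o(a^2)\qquad\text{as }a\to0.
\]
Therefore $EL_T(g)\to\frac12f\int g^2$, and $ER_t\le C/T$. Since $0\le R_t\le CT^{-1/2}$, also $ER_t^2\le CT^{-3/2}$. So $|\cov(R_s,R_t)|$ is at most $CT^{-3/2}$ by the Cauchy-Schwarz inequality, and at most $CT^{-1}\alpha_{|s-t|}$ by \eqref{davydov} with $q=q'=\infty$. As $\sum_j\alpha_j<\infty$, dominated convergence gives
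\[
\var L_T(g)\le C\sum_{j\ge0}\min\{T^{-1/2},\alpha_j\}\to0.
\]
Thus $L_T(g)\to_p\frac12f\int g^2$.

\medskip\noindent\emph{Step 2: the path of the predictor.} The integrand in $R(u,a)$ is bounded in absolute value by $I\{|u|\le|s|\}$. Hence, whenever $\|g\|,\|\tilde g\|\le K$,
\begin{equation}\label{count}
|L_T(g)-L_T(\tilde g)|\le N_T(K)\,\|g-\tilde g\|,\qquad
N_T(K):=T^{-1/2}\sum_{t=1}^TI\{|u_t|\le KT^{-1/2}\},
\end{equation}
and $EN_T(K)\le CK$ by \eqref{small}. For any random $\theta_T=O_p(1)$, the paths $\theta_T'\overline X_T$ are tight by \eqref{ls}. Lemma \ref{l:sub} therefore gives
\begin{equation}\label{quad}
Z_T(\theta_T)=-\theta_T'S_T+\tfrac12f\,\theta_T'M_T\theta_T+o_p(1).
\end{equation}

\medskip\noindent\emph{Step 3: the minimizer.} By \eqref{ls}, $M_T$ converges jointly with $S_T$ to $\int\overline J_c\overline J_c'$. This matrix is almost surely positive definite because $J_c$ is not constant. So $\widetilde\theta:=(fM_T)^{-1}S_T$, which minimizes the quadratic in \eqref{quad}, exists with probability tending to one and has the limit stated in the proposition. Put
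\[
d:=\frac{\widehat\theta-\widetilde\theta}{\max\{1,|\widehat\theta-\widetilde\theta|\}}.
\]
The point $\widetilde\theta+d$ is $O_p(1)$ and lies on the segment from $\widetilde\theta$ to the minimizer $\widehat\theta$. Convexity and \eqref{quad} give
\[
0\ge Z_T(\widetilde\theta+d)-Z_T(\widetilde\theta)=\tfrac12f\,d'M_Td+o_p(1).
\]
Since $M_T^{-1}=O_p(1)$, it follows that $\min\{1,|\widehat\theta-\widetilde\theta|\}=|d|\to_p0$. \qed

\subsection{Proof of Proposition \ref{p:hac}}

Put $\Delta_T:=TD_T^{-1}\widehat\Delta D_T^{-1}$ and $\Sigma_T:=TD_T^{-1}\widehat\Sigma D_T^{-1}$. These are $\widehat\Delta$ and $\widehat\Sigma$ with $\xi_t$ in place of $z_{t-1}$. We show that
\begin{equation}\label{two}
\text{(a)}\quad\Delta_T=fM_T+o_p(1),\qquad\qquad\text{(b)}\quad\Sigma_T=\omega_\psi^2M_T+o_p(1).
\end{equation}
This suffices. Indeed, $T^2\mathrm{se}(\widehat\gamma_1)^2$ is the lower right entry of $\Delta_T^{-1}\Sigma_T\Delta_T^{-1}$, so it converges to $\omega_\psi^2/[f^2\int(J_c^\mu)^2]$ jointly with \eqref{slope}. The $t$-statistic then converges to $\omega_\psi^{-1}\int J_c^\mu dB_\psi/[\int(J_c^\mu)^2]^{1/2}$. Write $B_\psi/\omega_\psi=\delta B_v/\omega_v+\sqrt{1-\delta^2}\,W$, with $W$ a standard Brownian motion independent of $B_v$. Then $Z:=\int J_c^\mu dW/[\int(J_c^\mu)^2]^{1/2}$ is standard normal given $B_v$, and the limit has the stated form.

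Throughout we use $\|\overline X_T\|=O_p(1)$ and, from Proposition \ref{p:main},
\begin{equation}\label{resid}
\max_t|\widehat u_t-u_t|\le T^{-1/2}|\widehat\theta|\,\|\overline X_T\|=O_p(T^{-1/2}).
\end{equation}

\medskip\noindent\emph{Part (a).} The measure $A\mapsto h^{-1}\Pr(u_t/h\in A)$ gives each bounded interval a mass that tends to $f$ times its length. By \eqref{small}, it gives $[-s,s]$ a mass of at most $Cs$. Hence, for continuous $w$ with $|w(s)|\le C(1+|s|)^{-4}$,
\begin{equation}\label{kernelmean}
h^{-1}Ew(u_t/h)\to f\int_{\mathbb R}w.
\end{equation}
To see this, approximate $w$ by step functions on $[-K,K]$, and sum over dyadic shells to bound the rest by $CK^{-3}$.

Consider the functional $g\mapsto(Th)^{-1}\sum_t\varphi(u_t/h)g(r_t)$. Its mean tends to $f\int g$ by \eqref{kernelmean}, and its variance is $O(1/(Th^2))=o(1)$ by \eqref{davydov}. Its Lipschitz constant is at most $(Th)^{-1}\sum_t|\varphi(u_t/h)|$, which has bounded mean. Lemma \ref{l:sub}, applied to the entries of $\overline X_T\overline X_T'$, proves (a) with $u_t$ in place of $\widehat u_t$.

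For $\epsilon\in(0,1)$, let $w_\epsilon(s):=\sup_{|a|\le\epsilon}|\varphi(s+a)-\varphi(s)|$. By \eqref{resid}, $\max_t|\widehat u_t-u_t|\le\epsilon h$ with probability tending to one. On that event, using $\widehat u_t$ changes the matrix by at most $\|\overline X_T\|^2$ times $(Th)^{-1}\sum_tw_\epsilon(u_t/h)$. The mean of this last factor tends to $f\int_{\mathbb R}w_\epsilon$, which vanishes as $\epsilon\to0$. This proves (a).

\medskip\noindent\emph{Part (b).} If $\max_t|\widehat u_t-u_t|\le KT^{-1/2}$, then $\psi(\widehat u_t)\ne\psi_t$ for at most $T^{1/2}N_T(K)$ dates, with $N_T$ as in \eqref{count}. Each date enters $O(m)$ terms of $\Sigma_T$. By \eqref{resid}, we may thus replace every $\psi(\widehat u_t)$ by $\psi_t$ at a cost of $O_p(mT^{-1/2})$.

Cut $\{1,\dots,T\}$ into consecutive blocks $I_1,\dots,I_n$ of length $m$, the last possibly shorter. Let $I_j^+$ be the union of $I_j$ and its neighboring blocks, and let $t_j:=\min I_j^+$. Define
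\[
H_j:=\sum_{t\in I_j}\sum_{s\in I_j^+}k_{s-t}\psi_s\psi_t,\qquad
\Lambda_T(g):=\frac1T\sum_{j=1}^nH_j\,g(r_{t_j}).
\]
Lemma \ref{l:four} gives $\|H_j\|_2\le Cm$, so the Lipschitz constant $T^{-1}\sum_j|H_j|$ of $\Lambda_T$ has bounded mean. For $2\le j\le n-2$ we have $EH_j/m=\sum_\ell k_\ell E[\psi_{t+\ell}\psi_t]\to\omega_\psi^2$, so $E\Lambda_T(g)\to\omega_\psi^2\int g$. If $|i-j|\ge4$, a full block separates $I_i^+$ from $I_j^+$. Then $|H_j|\le Cm^2$ and \eqref{davydov} give $|\cov(H_i,H_j)|\le Cm^4\alpha_m$. Therefore
\[
\var\Lambda_T(g)\le C(m/T+m^2\alpha_m)\to0,
\]
because $\alpha_j$ is monotone and $\sum_jj\alpha_j<\infty$. Lemma \ref{l:sub} now gives $T^{-1}\sum_jH_j\xi_{t_j}\xi_{t_j}'=\omega_\psi^2M_T+o_p(1)$.

It remains to bound the cost of replacing $\xi_s\xi_t'$ by $\xi_{t_j}\xi_{t_j}'$ for $t\in I_j$ and $s\in I_j^+$. Write the difference as $(\xi_s-\xi_{t_j})\xi_t'+\xi_{t_j}(\xi_t-\xi_{t_j})'$. In each part, sum first over the index that carries the increment. The cost is then at most $T^{-1}\|\overline X_T\|$ times a sum of at most $4T$ terms of the form
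\[
\Big|\sum_{s\in I_j^+}b_s\psi_s(\xi_s-\xi_{t_j})\Big|
\le T^{-1/2}\Big|\sum_{s\in I_j^+}\ \sum_{t_j\le i<s}b_sv_i\psi_s\Big|+\frac{Cm^2}{T}\|X_T\|,
\]
with nonrandom $|b_s|\le C$. The inequality uses $x_i-x_{i-1}=v_i+cx_{i-1}/T$. By Lemma \ref{l:four}, the first term on the right has mean at most $CmT^{-1/2}$. The cost is therefore $O_p(mT^{-1/2}+m^2/T)=o_p(1)$, which proves (b). \qed

\section{Auxiliary Results}

The first lemma is the substitution principle. Given \eqref{ls}, it is the only lemma that Proposition \ref{p:main} needs. It places no restriction on the dependence between $L_T$ and $G_T$.

\begin{lemma}\label{l:sub}
Let $L_T$ be random real functions on $C[0,1]$, and let $L$ be a nonrandom continuous one. Suppose that $L_T(g)\to_pL(g)$ for each $g$. Suppose also that, for each $K$, $L_T$ is Lipschitz on $\{\|g\|\le K\}$ with a constant $A_T(K)=O_p(1)$. Then $L_T\to_pL$ uniformly on compact sets. Consequently, $L_T(G_T)-L(G_T)\to_p0$ for every tight sequence $G_T$ in $C[0,1]$.
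\end{lemma}

\begin{proof}
Let $\mathcal K\subset\{\|g\|\le K\}$ be compact, and let $g_1,\dots,g_n\in\mathcal K$ be an $\epsilon$-net. With $\eta$ the modulus of continuity of $L$ on $\mathcal K$,
\[
\sup_{g\in\mathcal K}|L_T(g)-L(g)|\le\max_{i\le n}|L_T(g_i)-L(g_i)|+\epsilon A_T(K)+\eta(\epsilon).
\]
Let $T\to\infty$ and then $\epsilon\to0$. For the last claim, tightness lets us choose $\mathcal K$ so that $\sup_T\Pr(G_T\notin\mathcal K)$ is as small as we wish.
\end{proof}

The second lemma is a fourth moment bound, proved by the classical method of counting gaps \citep[see][]{Doukhan94}. Put $a_d:=\alpha_d^{1-2/p}$. Consider a product of four factors, each a $\psi_t$ or a $v_t$, with at most two of the latter. Order the factors by date and cut the product into $\Pi_1\Pi_2$ at a gap of length $d$. Then
\begin{equation}\label{cut}
|E[\Pi_1\Pi_2]|\le Ca_d\qquad\text{if }E\Pi_1=0\text{ or }E\Pi_2=0.
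\end{equation}
This is \eqref{davydov} with $(q,q')$ equal to $(p,p)$, $(p/2,\infty)$ or $(\infty,p/2)$.

\begin{lemma}\label{l:four}
Let $\mathcal I$ be an interval of $n$ integers, let $b_{st}$ be nonrandom with $|b_{st}|\le1$, and let $\zeta_s$ stand for either $\psi_s$ or $v_s$. Under Assumption \ref{a:mixing} and \eqref{orth}, $\big\|\sum_{s,t\in\mathcal I}b_{st}\zeta_s\psi_t\big\|_2\le Cn$.
\end{lemma}

\begin{proof}
Expand the square. In each term, let $d$ be the larger of the first and last gaps between the four ordered dates. A single factor has mean zero, so \eqref{cut} bounds the expectation of the term by $Ca_d$. At most $Cn^2(d+1)$ terms share a given $d$, and $\sum_d(d+1)a_d<\infty$.
\end{proof}

The third lemma is the known limit \eqref{ls}, and a reader who accepts Hansen's theorem may skip it. We use a block approximation as in \citet{CW88}. The starting point is the functional central limit theorem \citep{DMR94} in its usual vector form: if $U_t$ is strictly stationary with mean zero, $\|U_t\|_p<\infty$ and $\sum_da_d<\infty$, then the linearly interpolated partial sums $(W_T,V_T)$ of $T^{-1/2}U_t$ converge weakly to $(B_\psi,B_v)$.

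\begin{lemma}\label{l:ls}
If $x_t$ follows \eqref{model}, then Assumption \ref{a:mixing} and \eqref{orth} imply \eqref{ls}.
\end{lemma}

\begin{proof}
Summation by parts gives
\[
X_T(t/T)=\phi^tT^{-1/2}x_0+V_T(t/T)+\frac cT\sum_{s<t}\phi^{t-1-s}V_T(s/T).
\]
So $X_T(r)=V_T(r)+c\int_0^re^{c(r-s)}V_T(s)\,ds+o_p(1)$ uniformly in $r$, and $(X_T,W_T)\Rightarrow(J_c,B_\psi)$. The first entry of $S_T$ is $W_T(1)$. For the second, fix $n$ and put $s_j:=\lfloor jT/n\rfloor$. Then
\begin{align*}
\frac1T\sum_{t=1}^Tx_{t-1}\psi_t
&=\sum_{j=0}^{n-1}X_T(s_j/T)\big[W_T(s_{j+1}/T)-W_T(s_j/T)\big]\\
&\quad+\frac1T\sum_{j=0}^{n-1}x_{s_j}\sum_{s_j<t\le s_{j+1}}(\phi^{t-1-s_j}-1)\psi_t
+\frac1T\sum_{j=0}^{n-1}\ \sum_{s_j<s<t\le s_{j+1}}\phi^{t-1-s}v_s\psi_t.
\end{align*}
Jointly with $(X_T,W_T)$, the first term converges to a left-point Riemann sum. That sum tends in probability to $\int J_c\,dB_\psi$ as $n\to\infty$.

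In the second term, each inner sum has $L^2$ norm at most $Cn^{-1}(T/n)^{1/2}$. The term is thus bounded by $\|X_T\|$ times a variable with mean at most $Cn^{-1/2}$.

In the second moment of the third term, products within one block contribute at most $C/n$ in total, by Lemma \ref{l:four}. A product across blocks involves $v_s\psi_tv_{s'}\psi_{t'}$ with $s<t<s'<t'$. By \eqref{orth}, the bound \eqref{cut} applies at each of its three gaps, and in particular at the largest. At most $3Td^2$ such products have largest gap $d$, so they contribute at most $CT^{-1}\sum_{d\le T}d^2a_d\to0$.

Letting $T\to\infty$ and then $n\to\infty$ completes the proof \citep[Theorem 3.2]{Billingsley99}.
\end{proof}

\begin{remark}\label{r:example}
This example is not used in the proofs. It shows that Proposition \ref{p:main} can fail if only the scores are mixing, even when they are mixing at each quantile level.

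Let $e_t$ be i.i.d.\ uniform on $[-1,1]$, let $v_t$ be i.i.d.\ standard normal, and let $x_0=0$. For $n\ge1$, let $Y_t^{(n)}$ be the stationary chain that is uniform on $A_n:=(2^{-n},2^{1-n}]$ and is redrawn at each date with probability $8^{-n}$. Take all these processes independent. Set $y_t=Y_t^{(n)}$ if $e_t\in A_n$, and $y_t=e_t$ if $e_t\le0$. Then $y_t$ is stationary, uniform on $[-1,1]$ and independent of the predictor. For each $s$, the sequence $I\{y_t<s\}$ involves at most one chain, so it is geometrically mixing.

Take $\tau=1/2$, so that $\gamma=0$, and let $T=4^n$. With probability tending to one, $Y^{(n)}$ keeps a single value $y$ over the sample. The derivative of the objective function at $(y,0)'$ in the direction $D_T^{-1}\theta$ is then
\[
-\theta'S_T+T^{-1/2}\sum_t\Big[\theta'\xi_t\,I\{0\le e_t\le2^{-n}\}+\tfrac12\big(\theta'\xi_t+|\theta'\xi_t|\big)I\{e_t\in A_n\}\Big].
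\]
Both events have probability $T^{-1/2}/2$. By Chebyshev's inequality, Lemma \ref{l:sub} and \eqref{ls}, which holds because $U_t$ is i.i.d., this derivative converges weakly, uniformly over $|\theta|=1$, to
\[
-\theta'\Big(\int\overline J_c\,dB_\psi-\tfrac34\int\overline J_c\Big)+\tfrac14\int|\theta'\overline J_c|.
\]
Given $J_c$, the vector in parentheses is nondegenerate normal. So, with positive probability, the limit is positive for every unit $\theta$. When all directional derivatives are positive, $(y,0)'$ is the unique minimizer. Hence $\liminf_n\Pr(\widehat\gamma_1=0)>0$, whereas the limit in \eqref{slope} has no atom.
\end{remark}

\end{appendices}

\end{document}
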